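# Optimal Client Guarantees for Federated Instrumental Variable Analysis via Sharp Equilibrium Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated instrumental variable (IV) analysis estimates a causal response by solving a zero-sum game whose payoff is averaged over clients. Geetika, Tyagi and Chatterjee (2025) proved that a local minimax point of this game is an approximate equilibrium for each client, with an error in an interval set by gradient and Hessian dissimilarities. We determine the largest valid interval for every federated objective. The tolerated Hessian dissimilarity improves from order $\kappa^{-2}$ to the optimal order $\kappa^{-1}$, where $\kappa$ is the maximizer's condition number. On a fixed neighbourhood, we show that a client's payoff error is quadratic in the gradient dissimilarity, with optimal constants and no Hessian dissimilarity assumption. A bound on one Hessian block then gives the client an exact local minimax point nearby, and the threshold for this bound is sharp. We also prove consistency without dissimilarity bounds, and find the exact worst-case client error of a mixed equilibrium.

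## 1 Introduction

Federated learning (McMahan et al., 2017) lets institutions fit one model while their records stay where they were collected. Consider hospitals that want to estimate the effect of a treatment. Unrecorded conditions affect both treatment and outcome, so the hospitals use an instrument. Their patient populations differ, and each hospital needs to know whether the joint estimate solves its own estimation problem.

Bennett, Kallus and Schnabel (2019) cast IV estimation as a zero-sum game called DeepGMM, building on the generalized method of moments of Hansen (1982). Geetika, Tyagi and Chatterjee (2025), henceforth GTC, introduced the federated version. Their main theorem transfers a federated local minimax point to client $i$ with any error $\varepsilon^i$ satisfying

$$\max\{\zeta^i_\theta,\zeta^i_\tau\}\le\varepsilon^i\le\min\{\alpha-\rho^i_\tau,\ \beta-B^i\}.\tag{1}$$

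Here $\zeta$ and $\rho$ bound the gradient and Hessian dissimilarities, $\alpha$ and $\beta$ are the two players' curvatures, and $B^i$ is a perturbation bound of order $\kappa^2\rho$. Three questions remain:

- **(A)** What is the true range of $\varepsilon^i$?
- **(B)** How much can a client gain by deviating, and does it have an exact equilibrium nearby?
- **(C)** Is the floor $\varepsilon^i\ge\zeta^i$ a real obstacle to consistent estimation?

Our contributions are as follows.

1. We replace (1) by an interval that contains it and cannot be enlarged for any federated objective. The curvature loss falls from order $\kappa^2\rho$ to order $\kappa\rho$ (Theorem 1).
2. We bound the client's payoff error by $O(\zeta^2)$, with optimal constants and no Hessian dissimilarity assumption (Theorem 2(a)).
3. For small $\zeta$, we obtain an exact client equilibrium within distance $O(\zeta)$ whenever $\rho^i_\tau<\alpha$. The condition $B^i<\beta$ disappears, and the threshold $\alpha$ cannot be raised (Theorem 2(b,c), Proposition 1).
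4. For the IV game, we show that client errors vanish under pooled identification, however large the dissimilarities are (Theorem 3).
5. We compute the worst-case client error of a mixed equilibrium, answering the transfer question in GTC's open problem (Theorem 4).

### 1.1 Related work

Local minimax points and their optimality conditions are due to Jin, Netrapalli and Jordan (2020). They also showed that such points may not exist, and that strong concavity makes a global minimax point a local one. We use the latter idea in Theorem 2(c). Mazumdar and Ratliff (2020) and Fiez, Chasnov and Ratliff (2020) proved that nondegenerate Nash and Stackelberg equilibria persist under sufficiently small smooth perturbations. Ma et al. (2023) studied local minimax points with a linear response radius. Li et al. (2022) reduced the step-size ratio needed for local convergence of gradient descent ascent from $\kappa^2$ to $\kappa$. Our extremal game is a scalar quadratic like theirs.

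Federated minimax algorithms were analysed by Deng and Mahdavi (2021) and Sharma et al. (2022), and with client-specific maximizers by Yashwanth et al. (2026). Wang (2026) found the exact worst-case bias of local updates in federated quadratic minimization. These works concern the averaged objective. To our knowledge, (1) is the best previous guarantee for the individual clients' games.

Several of our tools are classical. Handling a norm-bounded perturbation with one scalar multiplier comes from robust control (Petersen, 1987; Pólik and Terlaky, 2007). Matrix comparisons like (10) below appear in Krendl, Simoncini and Zulehner (2012). Stability of minimizers under quadratic growth and Lipschitz perturbation is treated by Bonnans and Shapiro (2000). The consistency step in Theorem 3 follows Bennett et al. (2019), and Theorem 4 uses the distance test functions of Kantorovich–Rubinstein duality.

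The present results differ from this literature in two ways:

- **(a)** the local and mixed transfer bounds have matching examples;
- **(b)** the existence result allows arbitrarily large perturbations of the minimizer's Hessian block and of the mixed block.

## 2 Preliminaries

There are $N\ge2$ clients. Client $i\in[N]$ holds $n_i$ independent copies of a treatment $X^i$, an outcome $Y^i$ and an instrument $Z^i$. Their joint law may vary with $i$. A response model $g(\cdot;\theta)$ is correctly specified at $\theta_0$ if

$$\mathbb E[Y^i-g(X^i;\theta_0)\mid Z^i]=0\qquad\text{for all }i\in[N].\tag{2}$$

We write $\mathbb E_{n_i}$ for the sample mean at client $i$, and $x_+=\max\{x,0\}$. Vector norms are Euclidean and matrix norms are spectral.

## 3 Federated Deep Generalized Method of Moments

A critic $f^i(\cdot;\tau)$ searches for violations of (2). Given a preliminary estimate $\tilde\theta_n$, the client's objective is

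$$U^i(\theta,\tau)=\mathbb E_{n_i}\big[f^i(Z^i;\tau)(Y^i-g(X^i;\theta))\big]-\tfrac14\mathbb E_{n_i}\big[f^i(Z^i;\tau)^2(Y^i-g(X^i;\tilde\theta_n))^2\big].\tag{3}$$

The federated game is $\min_\theta\max_\tau U$, where $U=\frac1N\sum_iU^i$. GTC solve it by federated gradient descent ascent. Our results concern its equilibria, however they are computed.

Only Theorem 3 uses the form (3). The other results, like GTC's main theorem, concern general smooth objectives on $\mathbb R^d\times\mathbb R^k$, and optimality refers to that class.

## 4 Federated Equilibrium Solutions

### 4.1 Federated Sequential Game

Put $D^i=U^i-U$. The first four assumptions are those of GTC.

**Assumption 1.** Each $U^i$ is of class $C^2$.

**Assumption 2 (Smoothness).** The maps $\nabla_\theta U^i$ and $\nabla_\tau U^i$ are $L$-Lipschitz.

**Assumption 3 (Gradient dissimilarity).** Everywhere, $\|\nabla_\theta D^i\|\le\zeta^i_\theta$ and $\|\nabla_\tau D^i\|\le\zeta^i_\tau$.

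**Assumption 4 (Hessian dissimilarity).** Everywhere, the $\theta\theta$, $\tau\tau$, $\theta\tau$ and $\tau\theta$ blocks of $\nabla^2D^i$ have norms at most $\rho^i_\theta,\rho^i_\tau,\rho^i_{\theta\tau},\rho^i_{\tau\theta}$, respectively.

The mixed blocks are transposes of each other, so we set $\rho^i_\times=\min\{\rho^i_{\theta\tau},\rho^i_{\tau\theta}\}$. We need Assumption 2 only to compare with (1).

**Definition 1 (Local minimax point; Jin et al., 2020).** A point $\hat z=(\hat\theta,\hat\tau)$ is a local minimax point of $V$ if there are $\delta_0>0$ and a function $h$, with $h(\delta)\to0$ as $\delta\to0$, such that

$$V(\hat\theta,\tau)\le V(\hat z)\le\max_{\|\tau'-\hat\tau\|\le h(\delta)}V(\theta,\tau')$$

whenever $0<\delta\le\delta_0$, $\|\theta-\hat\theta\|\le\delta$ and $\|\tau-\hat\tau\|\le\delta$.

**Lemma 1 (Jin et al., 2020, Propositions 18 and 19).** At a local minimax point of a $C^2$ function $V$, one has $\nabla V=0$ and $\nabla^2_{\tau\tau}V\preceq0$.

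In Sections 4.1 and 4.2, $\hat z$ is a local minimax point of $U$. Write

$$A=\nabla^2_{\theta\theta}U(\hat z),\qquad C=\nabla^2_{\theta\tau}U(\hat z),\qquad M=-\nabla^2_{\tau\tau}U(\hat z),\qquad\alpha=\lambda_{\min}(M).$$

When $\alpha>0$, also write

$$S=A+CM^{-1}C^\top,\qquad\beta=\lambda_{\min}(S),\qquad\ell=-\lambda_{\min}(A),\qquad c=\sqrt{\alpha(\beta+\ell)}.$$

The root is real because $S\succeq A$. Let $M^i$ and $S^i$ be the corresponding matrices for $U^i$ at $\hat z$.

**Definition 2 ($\mathcal E$-approximate federated equilibrium; after GTC).** A number $\varepsilon>0$ is *admissible* for client $i$ if

$$\|\nabla_\theta U^i(\hat z)\|\le\varepsilon,\qquad\|\nabla_\tau U^i(\hat z)\|\le\varepsilon,\qquad M^i\succeq\varepsilon I,\qquad S^i\succeq\varepsilon I.$$

For $\mathcal E=(\varepsilon^i)_{i\in[N]}$, the point $\hat z$ is an $\mathcal E$-approximate federated equilibrium if each $\varepsilon^i$ is admissible for client $i$.

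GTC prove that (1) implies admissibility, where

$$B^i=\rho^i_\theta+\frac{L(\rho^i_{\theta\tau}+\rho^i_{\tau\theta})+L^2\rho^i_\tau/\alpha}{\lambda_{\min}(M^i)}.$$

We follow their proof on two points: the Schur complement is the client's own, and the required inequality is $B^i<\beta$, which their statement prints reversed.

Our main result identifies the exact interval.

**Theorem 1 (Optimal interval).** Let Assumptions 1, 3 and 4 hold, and define

$$\beta^i_*=\sup_{t>0}\left\{\lambda_{\min}\Big(A+C\big(M+(\rho^i_\tau+t)I\big)^{-1}C^\top\Big)-\frac{(\rho^i_\times)^2}{t}\right\}-\rho^i_\theta .$$

**(a)** Every $\varepsilon^i>0$ satisfying

$$\max\{\zeta^i_\theta,\zeta^i_\tau\}\le\varepsilon^i\le\min\{\alpha-\rho^i_\tau,\ \beta^i_*\}\tag{4}$$

is admissible for client $i$.

**(b)** Fix any such $U$ and $\hat z$, and any positive dissimilarity bounds for client $i$. If $\varepsilon^i>0$ violates (4), there are $N$ objectives of class $C^2$ with average $U$, all obeying those bounds, for which $\varepsilon^i$ is not admissible for client $i$.

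**(c)** If $\rho^i_\tau<\alpha$, then

$$\beta^i_*\ \ge\ \frac{(c-\rho^i_\times)_+^2}{\alpha+\rho^i_\tau}-\ell-\rho^i_\theta\ \ge\ \beta-\rho^i_\theta-\frac{2c\rho^i_\times+c^2\rho^i_\tau/\alpha}{\alpha+\rho^i_\tau}.\tag{5}$$

The first inequality is an equality when $d=k=1$. Under Assumption 2, $c\le L$ and the last expression is at least $\beta-B^i$. Hence (4) contains (1).

The proof is in Appendix A.1.

**Remark 1 (The gain is a factor of $\kappa$).** Let $\kappa=L/\alpha$ and $0<\beta\le L$, and let all Hessian bounds equal $\rho<\alpha$. Since $c^2\le2\alpha L$ and $\lambda_{\min}(M^i)\le2\alpha$,

$$\beta-\beta^i_*\le(1+\sqrt{2\kappa})^2\rho\le6\kappa\rho,\qquad\text{whereas}\qquad B^i\ge\tfrac12\kappa^2\rho .$$

The upper endpoint of (1) can therefore be positive only if $\rho<2\beta/\kappa^2$. That of (4) is positive whenever $\rho<\beta/(6\kappa)$.

This order is optimal. Take a quadratic $U$ with $d=k=1$ and $0<\alpha,\beta<\ell$. Clients obeying the bounds then satisfy Assumption 2 with $L=5\ell$. By (c), $\beta^i_*\le(\alpha\beta-\rho\ell)/(\alpha+\rho)$, and the right side is zero at $\rho=5\beta/\kappa$.

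### 4.2 Payoff Errors and Exact Client Equilibria

Definition 2 constrains derivatives at one point. GTC also express approximate equilibrium by adding a slack $\varepsilon^i$ to the inequalities of Definition 1. If the neighbourhood may shrink with the slack, continuity alone gives those inequalities. We therefore work on a neighbourhood determined by $U$.

**Assumption 5 (Growth).** There are $a,b>0$, $\Lambda\ge0$ and closed balls $\mathcal B_\theta,\mathcal B_\tau$ about $\hat\theta,\hat\tau$, of radii $r_\theta,r_\tau>0$, such that on $\mathcal B_\theta\times\mathcal B_\tau$:

- (G1) $\nabla^2_{\tau\tau}U\preceq-aI$;
- (G2) $\max_{\tau\in\mathcal B_\tau}U(\theta,\tau)\ge U(\hat z)+\frac b2\|\theta-\hat\theta\|^2$;
- (G3) $U(\theta,\hat\tau)\ge U(\hat z)-\frac\Lambda2\|\theta-\hat\theta\|^2$.

The interval (1) contains a positive number only if $\alpha,\beta>0$. In that case Assumption 5 holds automatically.

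**Lemma 2.** Under Assumption 1, if $\alpha,\beta>0$, then for any $a\in(0,\alpha)$, $b\in(0,\beta)$ and $\Lambda>\ell_+$, Assumption 5 holds with radii depending only on $U,\hat z,a,b,\Lambda$.

Define

$$\chi=\sqrt{\frac{b+\Lambda}{a}},\qquad\xi^i=\zeta^i_\theta+\chi\zeta^i_\tau,\qquad\varepsilon^i_\tau=\frac{(\zeta^i_\tau)^2}{2a},\qquad\varepsilon^i_\theta=\frac{(\xi^i)^2}{2b}-\varepsilon^i_\tau .$$

Both errors lie in $[0,(\xi^i)^2/(2b)]$, because $a\chi^2\ge b$.

**Theorem 2 (Quadratic error and exact equilibria).** Let Assumptions 1, 3 and 5 hold.

**(a)** For all $(\theta,\tau)\in\mathcal B_\theta\times\mathcal B_\tau$,

$$U^i(\hat\theta,\tau)-\varepsilon^i_\tau\ \le\ U^i(\hat z)\ \le\max_{\substack{\tau'\in\mathcal B_\tau\\ \|\tau'-\hat\tau\|\le\chi\|\theta-\hat\theta\|}}U^i(\theta,\tau')+\varepsilon^i_\theta.\tag{6}$$

**(b)** Let $\theta^i$ minimize $\max_{\tau\in\mathcal B_\tau}U^i(\cdot,\tau)$ over $\mathcal B_\theta$, and let $\tau^i$ maximize $U^i(\theta^i,\cdot)$ over $\mathcal B_\tau$. Then

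$$\|\theta^i-\hat\theta\|\le\frac{2\xi^i}{b},\qquad\|\tau^i-\hat\tau\|\le\frac{5\chi\xi^i}{b}.\tag{7}$$

**(c)** Suppose the bounds in (7) are less than $r_\theta$ and $r_\tau$, respectively, and $\|\nabla^2_{\tau\tau}D^i\|\le\rho^i_\tau<a$. Then $(\theta^i,\tau^i)$ is an exact local minimax point of $U^i$.

**Proposition 1 (Sharpness).** Let $d=k=1$ and $U(\theta,\tau)=\frac b2\theta^2-\frac a2(\tau-\chi\theta)^2$. Here $\hat z=0$, $\alpha=a$, $\beta=b$, and Assumption 5 holds whenever $r_\tau\ge\chi r_\theta$.

**(a)** For any $\zeta^i_\theta,\zeta^i_\tau\ge0$, there are balls and a federation with average $U$, obeying Assumption 3, for which both inequalities in (6) are attained and $|\theta^i-\hat\theta|=\xi^i/b$.

**(b)** Let $\Lambda>0$. For any $\rho^i_\tau>\alpha$ and any $\zeta^i_\tau>0$, there is a federation with average $U$ that obeys these bounds, has all other dissimilarities zero, and in which $U^i$ has no local minimax point in $\mathbb R^2$.

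Lemma 2, Theorem 2 and Proposition 1 are proved in Appendix A.2.

**Remark 2.** Theorem 2 involves neither $\rho^i_\theta$ nor $\rho^i_\times$, so it applies even when these make (4) empty. Since $a$ can be taken close to $\alpha$, exact equilibria persist for small $\zeta^i$ whenever $\rho^i_\tau<\alpha$.

The two players' errors are coupled through $\chi$. Under Assumption 2 one may take $\Lambda=L$, so $\chi\le\sqrt{2L/a}$ when $b\le L$. The usual Lipschitz bound for the best response would give $L/a$ instead.

### 4.3 Consistency

We return to (3), played on $\Theta\times\mathcal T$. Assumptions 1–5 are not imposed here.

**Assumption 6.** The set $\Theta$ is compact and contains a point $\theta_0$ satisfying (2). The outcomes, $g$ and the $f^i$ are uniformly bounded, and $g$ is continuous in $\theta$. For each $\tau\in\mathcal T$ and $|s|\le1$, some $\tau'\in\mathcal T$ satisfies $f^i(\cdot;\tau')=sf^i(\cdot;\tau)$ for all $i$.

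Let $W^i$ be (3) with population expectations and a fixed $\tilde\theta\in\Theta$ in place of $\tilde\theta_n$. Let $W=\frac1N\sum_iW^i$, and put

$$\Psi^i=\sup_\tau W^i(\cdot,\tau),\qquad\Psi=\sup_\tau W(\cdot,\tau),\qquad\omega^i(t)=\sup\{\Psi^i(\theta):\Psi(\theta)\le t\}.$$

The sampling error is $\Delta=\frac1N\sum_i\sup|U^i-W^i|$. Bennett et al. (2019, proof of Theorem 2) show that each summand tends to zero in probability when $\tilde\theta_n\xrightarrow{p}\tilde\theta$ and the two function classes have vanishing Rademacher complexity.

For any point $\hat z\in\Theta\times\mathcal T$, its equilibrium error in a game $V$ is

$$\operatorname{err}(V)=\max\Big\{\sup_\tau V(\hat\theta,\tau)-V(\hat z),\ \ V(\hat z)-\inf_\theta\sup_\tau V(\theta,\tau)\Big\}.$$

**Theorem 3 (Consistency without dissimilarity bounds).** Let Assumption 6 hold, and put $e=\operatorname{err}(U)+2\Delta$.

**(a)** Every client satisfies $\operatorname{err}(U^i)\le2\omega^i(2e)+13Ne$. If $\mathcal T$ is a product of $N$ sets and $f^i$ depends only on the $i$th factor, then $\operatorname{err}(U^i)\le17Ne$.

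**(b)** Suppose $\theta_0$ is the only $\theta\in\Theta$ with $\sum_i\mathbb E[f^i(Z^i;\tau)(Y^i-g(X^i;\theta))]=0$ for all $\tau$. If $e\xrightarrow{p}0$, then $\hat\theta\xrightarrow{p}\theta_0$ and $\operatorname{err}(U^i)\xrightarrow{p}0$ for every $i$.

The proof is in Appendix A.3.

**Remark 3.** GTC's consistency theorem requires $2\varepsilon^i<\inf_{\|\theta-\theta_0\|\ge r}\Psi^i(\theta)$ for every $r>0$. Unless $\theta_0$ is isolated, this forces $\varepsilon^i$ to vanish, and through (1) it forces $\zeta^i$ to vanish too. Theorem 3 needs an approximate global equilibrium only for the federated game.

The pooled identification condition in (b) cannot be dropped. Any other solution of the pooled moment equations, paired with the zero critic, has $\operatorname{err}(W)=0$ and hence $\operatorname{err}(U)\le2\Delta$.

### 4.4 Mixed Strategies

GTC ask how a mixed solution of the federated game transfers to the clients. Let $\Theta\subset\mathbb R^d$ and $\mathcal T\subset\mathbb R^k$ be compact, and extend payoffs to probability measures by integration. A continuous $U$ has a mixed equilibrium $(\mu,\nu)$ with some value $v$ (Glicksberg, 1952). This means $U(\mu,\tau)\le v\le U(\theta,\nu)$ on $\Theta\times\mathcal T$. The client's error is its duality gap

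$$G^i=\max_{\tau\in\mathcal T}U^i(\mu,\tau)-\min_{\theta\in\Theta}U^i(\theta,\nu).$$

**Theorem 4 (Mixed equilibria).** Fix $U$ of class $C^2$ and a mixed equilibrium $(\mu,\nu)$. Among $C^2$ federations with average $U$ in which client $i$ obeys Assumption 3, the supremum of $G^i$ equals

$$\Gamma^i=\max_{\theta\in\Theta,\,\tau\in\mathcal T}\Big\{U(\mu,\tau)-U(\theta,\nu)+\zeta^i_\theta\!\int\!\|\theta-\theta'\|\,d\mu(\theta')+\zeta^i_\tau\!\int\!\|\tau-\tau'\|\,d\nu(\tau')\Big\}.$$

In particular, $G^i\le\zeta^i_\theta\operatorname{diam}\Theta+\zeta^i_\tau\operatorname{diam}\mathcal T$. Moreover, some such federation with zero Hessian dissimilarity has

$$G^i\ge\tfrac12\big(\zeta^i_\theta\operatorname{diam}\operatorname{supp}\mu+\zeta^i_\tau\operatorname{diam}\operatorname{supp}\nu\big).$$

The proof is in Appendix A.4. The last bound shows that the quadratic rate of Theorem 2 cannot extend to equilibria that randomize.

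## An Open Problem

Theorems 1 and 2 give positive guarantees for nondegenerate local equilibria. Theorem 3 allows degeneracy but concerns global ones. Overparametrized networks can produce equilibria that are both degenerate and only local, and Theorem 1(b) shows that dissimilarity bounds alone cannot certify these in the sense of Definition 2. It remains open which network architectures guarantee vanishing client errors at every such equilibrium of (3).

# Appendix

## A Proofs

We fix a client $i$ and omit its superscript on $D,\zeta,\rho,\beta_*,\xi$ and $\varepsilon$. Assumption 3 gives

$$|D(\theta,\tau)-D(\theta',\tau')|\le\zeta_\theta\|\theta-\theta'\|+\zeta_\tau\|\tau-\tau'\|.\tag{8}$$

In each example we specify only $D$, and set $U^i=U+D$ and $U^j=U-D/(N-1)$ for $j\ne i$. These objectives have average $U$, and all of them obey any dissimilarity bounds that $D$ obeys.

### A.1 Proof of Theorem 1

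We use the homogeneous S-lemma of Yakubovich (see Pólik and Terlaky, 2007). *Let $q_0,q_1$ be real quadratic forms, with $q_1$ positive at some point. If $q_0\ge0$ wherever $q_1\ge0$, then $q_0\ge sq_1$ everywhere for some $s\ge0$.*

**Lemma 3 (Worst-case Schur complement).** Let $\rho_\tau<\alpha$, and put

$$S'=A+E_A+(C+E_C)(M+E_M)^{-1}(C+E_C)^\top .$$

Over symmetric $E_A,E_M$ and arbitrary $E_C$ with $\|E_A\|\le\rho_\theta$, $\|E_M\|\le\rho_\tau$ and $\|E_C\|\le\rho_\times$, the minimum of $\lambda_{\min}(S')$ equals $\beta_*$.

*Proof.* Let $P=M+\rho_\tau I$. Recall that $p^\top H^{-1}p=\max_y\{2p^\top y-y^\top Hy\}$ for $H\succ0$.

*Lower bound.* Since $0\prec M+E_M\preceq P$, every unit vector $x$, every $y$ and every $t>0$ satisfy

$$\begin{aligned}x^\top S'x&\ge x^\top Ax-\rho_\theta+2x^\top Cy-2\rho_\times\|y\|-y^\top Py\\&\ge x^\top Ax-\rho_\theta-\rho_\times^2/t+2x^\top Cy-y^\top(P+tI)y.\end{aligned}$$

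Maximize over $y$, minimize over $x$, and take the supremum over $t$. This gives $\lambda_{\min}(S')\ge\beta_*$.

*Attainment.* Define

$$q(x,w)=x^\top Ax+(C^\top x+w)^\top P^{-1}(C^\top x+w).$$

Let $m$ be its minimum over $\|x\|=1$, $\|w\|\le\rho_\times$, attained at $(x_0,w_0)$. The choice $E_A=-\rho_\theta I$, $E_M=\rho_\tau I$, $E_C=x_0w_0^\top$ gives $x_0^\top S'x_0=m-\rho_\theta$. It remains to prove $\beta_*\ge m-\rho_\theta$.

If $\rho_\times=0$, let $t\downarrow0$ in the definition of $\beta_*$. Otherwise apply the S-lemma to

$$q_0=q-m\|x\|^2,\qquad q_1=\rho_\times^2\|x\|^2-\|w\|^2 .$$

Its hypothesis holds by homogeneity, since $q_1\ge0$ and $x=0$ force $w=0$. We obtain $s\ge0$ such that, for all $s'>s$, unit $x$ and arbitrary $w$,

$$q(x,w)+s'\|w\|^2\ge m+s\rho_\times^2.\tag{9}$$

Take $t=1/s'$, $y=(P+tI)^{-1}C^\top x$ and $w=-ty$. Then $C^\top x+w=Py$, so the left side of (9) equals

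$$x^\top Ax+y^\top(P+tI)y=x^\top\big(A+C(P+tI)^{-1}C^\top\big)x .$$

Hence $\beta_*\ge m-\rho_\theta-(s'-s)\rho_\times^2$. Let $s'\downarrow s$. ∎

The next lemma turns a matrix perturbation into a function that obeys the bounds on the whole space.

**Lemma 4 (Realization).** Let $\zeta_\theta,\zeta_\tau>0$. Let $E$ be a symmetric matrix whose $\theta\theta$, $\theta\tau$ and $\tau\tau$ blocks have norms strictly below $\rho_\theta,\rho_\times,\rho_\tau$. Then some smooth $D$ obeys Assumptions 3 and 4 and has $\nabla^2D(\hat z)=E$.

*Proof.* Translate so that $\hat z=0$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\eta\in(0,1]$ and $r>0$, use the logarithmic cutoff

$$\phi(z)=\psi\big(\eta\log(\|z\|/r)\big),\qquad\phi(0)=1 .$$

It equals $1$ near the origin and vanishes for $\|z\|\ge r$. For a constant $K$ depending only on $\psi$, we have $\|\nabla\phi\|\le K\eta/\|z\|$ and $\|\nabla^2\phi\|\le K\eta/\|z\|^2$.

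Set $D(z)=\frac12\phi(z)z^\top Ez$. The product rule gives

$$\|\nabla^2D-\phi E\|\le3K\eta\|E\|,\qquad\|\nabla D\|\le(1+K)r\|E\|.$$

Since $0\le\phi\le1$, a small $\eta$ ensures Assumption 4. A small $r$ ensures Assumption 3. ∎

**Proof of (a).** By Lemma 1, $\nabla U^i(\hat z)=\nabla D(\hat z)$, so the gradient conditions hold. Next, $M^i\succeq(\alpha-\rho_\tau)I\succeq\varepsilon I$. As $\varepsilon>0$, we have $\rho_\tau<\alpha$, and Lemma 3 gives $S^i\succeq\beta_*I\succeq\varepsilon I$.

**Proof of (b).** At least one of three cases occurs.

1. *$\varepsilon<\max\{\zeta_\theta,\zeta_\tau\}$.* Take a linear $D$ whose partial gradients have norms $\zeta_\theta$ and $\zeta_\tau$. A gradient condition fails.
2. *$\varepsilon>\alpha-\rho_\tau$.* Choose $\sigma\in(0,1)$ with $\alpha-\sigma\rho_\tau<\varepsilon$. Apply Lemma 4 with $\tau\tau$ block $\sigma\rho_\tau I$ and the other blocks zero. Then $\lambda_{\min}(M^i)<\varepsilon$.
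3. *$\beta_*<\varepsilon\le\alpha-\rho_\tau$.* Take a minimizer $(E_A,E_C,E_M)$ from Lemma 3, and apply Lemma 4 with blocks $\sigma E_A$, $\sigma E_C$, $-\sigma E_M$. As $\sigma\uparrow1$, $\lambda_{\min}(S^i)\to\beta_*<\varepsilon$. So the Schur condition fails for some $\sigma<1$.

**Proof of (c).** For $s\ge0$ we have $M+sI\preceq(1+s/\alpha)M$. Therefore

$$A+C(M+sI)^{-1}C^\top\succeq\frac{\alpha S+sA}{\alpha+s}\succeq\frac{\alpha\beta-s\ell}{\alpha+s}I=\Big(\frac{c^2}{\alpha+s}-\ell\Big)I.\tag{10}$$

With $p=\alpha+\rho_\tau$, this gives

$$\beta_*+\ell+\rho_\theta\ge\sup_{t>0}\Big\{\frac{c^2}{p+t}-\frac{\rho_\times^2}{t}\Big\}\ge\frac{(c-\rho_\times)_+^2}{p}.$$

For the last step, take $t=p\rho_\times/(c-\rho_\times)$ if $0<\rho_\times<c$. Let $t\downarrow0$ if $\rho_\times=0$, and let $t\to\infty$ if $\rho_\times\ge c$.

When $d=k=1$, we have $A=-\ell$, $M=\alpha$ and $|C|=c$. The scalar minimum in Lemma 3 is then exactly the middle expression in (5).

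The second inequality in (5) follows from $(c-\rho_\times)_+^2\ge c^2-2c\rho_\times$ and $\beta=c^2/\alpha-\ell$.

Finally, testing $S$ on a unit eigenvector of $A$ with eigenvalue $-\ell$ gives $\beta\le-\ell+\|C\|^2/\alpha$. So $c\le\|C\|\le L$ under Assumption 2. Also $2\rho_\times\le\rho_{\theta\tau}+\rho_{\tau\theta}$ and $0<\lambda_{\min}(M^i)\le\alpha+\rho_\tau$. Comparing term by term shows that the last expression in (5) is at least $\beta-B^i$. ∎

### A.2 Proofs of Lemma 2, Theorem 2 and Proposition 1

**Proof of Lemma 2.** Continuity of the Hessian gives (G1) on a product of small balls. Since $\nabla U(\hat z)=0$, Taylor's theorem gives

$$U(\hat\theta+x,\hat\tau)=U(\hat z)+\tfrac12x^\top Ax+o(\|x\|^2),$$

$$U(\hat\theta+x,\hat\tau+M^{-1}C^\top x)=U(\hat z)+\tfrac12x^\top Sx+o(\|x\|^2).$$

Keep $r_\tau$ fixed and decrease $r_\theta$. Then $\hat\tau+M^{-1}C^\top x\in\mathcal B_\tau$ for $\|x\|\le r_\theta$, and the two expansions give (G3) and (G2). ∎

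The main step for Theorem 2 is that the maximizer can answer a move of length $u$ with a move of length at most $\chi u$, even when its best response is much farther away.

**Lemma 5 (Short responses).** Let Assumption 5 hold, and let $\theta\in\mathcal B_\theta$, $u=\|\theta-\hat\theta\|$ and $s\ge0$. Some $\tau'\in\mathcal B_\tau$ with $\|\tau'-\hat\tau\|\le s$ satisfies

$$U(\theta,\tau')-U(\hat z)\ge-\tfrac\Lambda2u^2+a\chi us-\tfrac a2s^2 .$$

*Proof.* Let $F=U(\theta,\cdot)$, and let $\tau^*$ maximize $F$ on $\mathcal B_\tau$. Put $r=\|\tau^*-\hat\tau\|$ and $\gamma=F(\tau^*)-F(\hat\tau)$. Write $\gamma_0=\frac a2\chi^2u^2$, and let

$$m=F(\hat\tau)-U(\hat z)+\tfrac\Lambda2u^2 .$$

Then (G3) says $m\ge0$, and (G2) says $m+\gamma\ge\gamma_0$. We must find $\tau'$ with

$$m+F(\tau')-F(\hat\tau)\ge a\chi us-\tfrac a2s^2 .$$

If $r\le s$, take $\tau'=\tau^*$. The left side is $m+\gamma\ge\gamma_0\ge a\chi us-\frac a2s^2$.

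If $r>s$, put $\sigma=s/r\in[0,1)$ and $\tau'=\hat\tau+\sigma(\tau^*-\hat\tau)$. Strong concavity, $m\ge\sigma m$ and the arithmetic–geometric mean inequality give

$$\begin{aligned}m+F(\tau')-F(\hat\tau)&\ge m+\sigma\gamma+\tfrac a2\sigma(1-\sigma)r^2\\&\ge\sigma\gamma_0+\tfrac a2\sigma(1-\sigma)r^2\\&=s\Big(\frac{\gamma_0}{r}+\frac{ar}{2}\Big)-\tfrac a2s^2\\&\ge s\sqrt{2a\gamma_0}-\tfrac a2s^2=a\chi us-\tfrac a2s^2 .\qquad∎\end{aligned}$$

**Proof of Theorem 2(a).** Let $v=\|\tau-\hat\tau\|$. By $\nabla_\tau U(\hat z)=0$, (G1) and (8),

$$U^i(\hat\theta,\tau)-U^i(\hat z)\le-\tfrac a2v^2+\zeta_\tau v\le\varepsilon_\tau .$$

For the other inequality, apply Lemma 5 with $s=(\chi u-\zeta_\tau/a)_+\le\chi u$. By (8), passing from $U$ to $U^i$ costs at most $\zeta_\theta u+\zeta_\tau s$. Hence

$$U^i(\theta,\tau')-U^i(\hat z)\ge\varphi(u):=-\tfrac\Lambda2u^2-\zeta_\theta u+\frac{(a\chi u-\zeta_\tau)_+^2}{2a}.\tag{11}$$

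Put $u_0=\zeta_\tau/(a\chi)$. For $u\ge u_0$,

$$\varphi(u)=\tfrac b2u^2-\xi u+\varepsilon_\tau\ge\varepsilon_\tau-\frac{\xi^2}{2b}=-\varepsilon_\theta.\tag{12}$$

On $[0,u_0]$ the function $\varphi$ is nonincreasing, so $\varphi(u)\ge\varphi(u_0)\ge-\varepsilon_\theta$ there too.

**Proof of Theorem 2(b).** The function $\Phi=\max_{\tau\in\mathcal B_\tau}U^i(\cdot,\tau)$ is continuous, so $(\theta^i,\tau^i)$ exists. Let $u=\|\theta^i-\hat\theta\|$, $v=\|\tau^i-\hat\tau\|$ and $\bar u=2\xi/b$. By (a),

$$U^i(\theta^i,\tau^i)=\Phi(\theta^i)\le\Phi(\hat\theta)\le U^i(\hat z)+\varepsilon_\tau.\tag{13}$$

Together with (11), this gives $\varphi(u)\le\varepsilon_\tau$. Since $a\chi^2\ge b$, we have $\bar u\ge2u_0$. By (12), $\varphi>\varepsilon_\tau$ on $(\bar u,\infty)$. Thus $u\le\bar u$.

Optimality of $\tau^i$ on the convex set $\mathcal B_\tau$ gives $\nabla_\tau U^i(\theta^i,\tau^i)^\top(\hat\tau-\tau^i)\le0$. Hence $\nabla_\tau U(\theta^i,\tau^i)^\top(\hat\tau-\tau^i)\le\zeta_\tau v$. By (G3) and (G1),

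$$U(\hat z)-\tfrac\Lambda2u^2\le U(\theta^i,\hat\tau)\le U(\theta^i,\tau^i)+\zeta_\tau v-\tfrac a2v^2 .$$

By (13) and (8), $U(\theta^i,\tau^i)\le U(\hat z)+\varepsilon_\tau+\zeta_\theta u+\zeta_\tau v$. Combining the two bounds,

$$\tfrac a2v^2-2\zeta_\tau v\le\varepsilon_\tau+\zeta_\theta u+\tfrac\Lambda2u^2 .$$

Put $w=\chi\bar u$. From $\bar u\ge2u_0$ we get $\zeta_\tau\le aw/2$, and so $\varepsilon_\tau\le aw^2/8$. From $\zeta_\theta\le b\bar u/2$ and $u\le\bar u$ we get $\zeta_\theta u+\frac\Lambda2u^2\le aw^2/2$. Therefore $v^2-2wv\le\frac54w^2$, which gives $v\le\frac52w=5\chi\xi/b$.

**Proof of Theorem 2(c).** For each $\theta\in\mathcal B_\theta$, the function $U^i(\theta,\cdot)$ is strongly concave on $\mathcal B_\tau$, with modulus $a-\rho_\tau$. It has a unique maximizer $T(\theta)$ there. The map $T$ is continuous: if $\theta_j\to\theta$, every limit point of $T(\theta_j)$ maximizes $U^i(\theta,\cdot)$ on the compact ball and so equals $T(\theta)$.

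By (7), $(\theta^i,\tau^i)$ is interior. Choose $\delta_0$ so that the $\delta_0$-balls about $\theta^i$ and $\tau^i$ lie in $\mathcal B_\theta$ and $\mathcal B_\tau$. Set

$$h(\delta)=\max_{\|\theta-\theta^i\|\le\delta}\|T(\theta)-\tau^i\| .$$

This tends to $0$ with $\delta$, because $T(\theta^i)=\tau^i$. For $\theta,\tau$ within $\delta\le\delta_0$ of $\theta^i,\tau^i$,

$$U^i(\theta^i,\tau)\le U^i(\theta^i,\tau^i)\le U^i(\theta,T(\theta))\le\max_{\|\tau'-\tau^i\|\le h(\delta)}U^i(\theta,\tau').$$

This is Definition 1. ∎

**Proof of Proposition 1.** For (a), take $D=-\zeta_\theta\theta-\zeta_\tau\tau$, with $r_\theta>\xi/b$ and $r_\tau>\chi r_\theta+\zeta_\tau/a$. The client's best response is $\chi\theta-\zeta_\tau/a\in\mathcal B_\tau$, so

$$\Phi(\theta)=\tfrac b2\theta^2-\xi\theta+\varepsilon_\tau,\qquad U^i(\hat z)=0 .$$

Thus $\Phi(0)=\varepsilon_\tau$, and $\Phi$ has its minimum $-\varepsilon_\theta$ at $\theta^i=\xi/b$. Both inequalities in (6) are attained.

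For (b), take $D=(\zeta_\tau^2/\rho_\tau)\log\cosh(\rho_\tau\tau/\zeta_\tau)$. Then $D'(\tau)=\zeta_\tau\tanh(\rho_\tau\tau/\zeta_\tau)$ and $0<D''\le\rho_\tau$, so the bounds hold. At a stationary point of $U+D$, the $\theta$ equation gives $\theta=a\chi\tau/\Lambda$. The $\tau$ equation then reads

$$\frac{ab}{\Lambda}\tau+D'(\tau)=0 .$$

Both terms have the sign of $\tau$, so the origin is the only stationary point. There $\nabla^2_{\tau\tau}U^i=\rho_\tau-a>0$. By Lemma 1, no local minimax point exists. ∎

### A.3 Proof of Theorem 3

**(a)** The zero critic is available, so $\Psi,\Psi^i\ge0$. By (2), all these functions vanish at $\theta_0$. Changing a payoff uniformly by at most $t$ changes its error by at most $2t$, so $\operatorname{err}(W)\le e$. Since $\inf\Psi=0$, we obtain

$$W(\hat z)\le e,\qquad\Psi(\hat\theta)\le W(\hat z)+e\le2e.\tag{14}$$

Write $W^i(\hat z)=p^i-q^i$, where $p^i$ is the term linear in the critic and $q^i\ge0$ is the quadratic penalty. Let $p,q$ be their averages over clients. Scaling the critic by $\frac12$ gives

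$$\tfrac12W(\hat z)+\tfrac14q=\tfrac12p-\tfrac14q\le\Psi(\hat\theta)\le W(\hat z)+e .$$

Hence $q\le6e$, and so $q^i\le6Ne$.

Scaling the critic by $-1$ gives $-p^i-q^i\le\Psi^i(\hat\theta)$. Therefore

$$-\Psi^i(\hat\theta)-2q^i\le W^i(\hat z)\le\Psi^i(\hat\theta).$$

Since $\inf\Psi^i=0$, this and (14) give

$$\operatorname{err}(W^i)\le2\Psi^i(\hat\theta)+2q^i\le2\omega^i(2e)+12Ne .$$

Passing to $U^i$ adds at most $2\sup|U^i-W^i|\le2N\Delta\le Ne$. In the product case, $\Psi=\frac1N\sum_j\Psi^j$, so $\omega^i(t)\le Nt$ and the bound is at most $17Ne$.

**(b)** We have $|\Psi^i(\theta)-\Psi^i(\theta')|\le\sup|f^i|\cdot\mathbb E|g(X^i;\theta)-g(X^i;\theta')|$. The average of these bounds controls $\Psi$. By dominated convergence, $\Psi^i$ and $\Psi$ are continuous.

For $\theta\ne\theta_0$, some critic has a pooled linear term $p'\ne0$. Let $q'$ be its pooled penalty. A small $s$ with the sign of $p'$ gives $\Psi(\theta)\ge sp'-s^2q'>0$.

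By compactness, the sets $\{\Psi\le t\}$ therefore shrink to $\{\theta_0\}$ as $t\downarrow0$. Continuity then gives $\omega^i(t)\to0$. Both conclusions follow from (14) and part (a). ∎

### A.4 Proof of Theorem 4

For any $\theta$ and $\tau$, (8) gives

$$D(\mu,\tau)-D(\theta,\nu)=\iint\big[D(\theta',\tau)-D(\theta,\tau')\big]\,d\mu(\theta')\,d\nu(\tau')\le\zeta_\theta\!\int\!\|\theta-\theta'\|\,d\mu+\zeta_\tau\!\int\!\|\tau-\tau'\|\,d\nu .$$

Adding $U(\mu,\tau)-U(\theta,\nu)$ and maximizing proves $G^i\le\Gamma^i$. The added term is nonpositive, which gives the diameter bound.

Let $(\theta^*,\tau^*)$ attain $\Gamma^i$. For $\eta>0$, the function

$$D_\eta(\theta,\tau)=\zeta_\theta\sqrt{\|\theta-\theta^*\|^2+\eta^2}-\zeta_\tau\sqrt{\|\tau-\tau^*\|^2+\eta^2}$$

is smooth and obeys Assumption 3. As $\eta\downarrow0$, the inequality above tends to an equality at $(\theta^*,\tau^*)$. So the supremum of $G^i$ is $\Gamma^i$.

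For the last claim, $U(\mu,\cdot)$ is continuous, is at most $v$, and has $\nu$-mean $v$. It therefore equals $v$ on $\operatorname{supp}\nu$. Likewise $U(\cdot,\nu)=v$ on $\operatorname{supp}\mu$.

Let $\bar\theta,\bar\tau$ be the means of $\mu,\nu$. By the triangle inequality, there are $\theta_1\in\operatorname{supp}\mu$ and $\tau_1\in\operatorname{supp}\nu$ whose distances from these means are at least half the respective support diameters. Choose unit vectors $x,y$ with

$$x^\top(\bar\theta-\theta_1)=\|\bar\theta-\theta_1\|,\qquad y^\top(\tau_1-\bar\tau)=\|\tau_1-\bar\tau\|.$$

The linear function $D=\zeta_\theta x^\top\theta+\zeta_\tau y^\top\tau$ has zero Hessian and gives

$$G^i\ge U^i(\mu,\tau_1)-U^i(\theta_1,\nu)=\zeta_\theta\|\bar\theta-\theta_1\|+\zeta_\tau\|\tau_1-\bar\tau\| .$$

This is at least the stated lower bound. ∎
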